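# Entropy conditions for optimal mixtures of extreme points in a convex space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Piunovskiy and Zhang showed that a consistent program with $J$ constraints on a compact convex space has an optimal mixture of at most $J+1$ extreme points. Their objective and constraint functions are affine, lower semicontinuous and bounded below, and such functions are assumed to separate points. We determine when this separation follows from the size of the space, measured by its packing numbers $N(r)$. In a cone with a subinvariant, possibly asymmetric distance and suitably continuous scalar multiplication, it suffices that $\log\log N(r)$ be integrable at zero. For a compact convex set in a vector space with an invariant metric, it suffices that $\log\log N(r)/\log\log\log N(r)$ be integrable. Both tests are exact: every nonincreasing bound $H(r)\ge e^{1/r}$ that fails a test is obeyed, for small $r$, by a compact convex set of the corresponding kind with no extreme points. In particular, this gives the exact entropy threshold for the Krein–Milman theorem in metric vector spaces.

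## 1 Introduction

A convex space is a convex subset of a cone that need not lie in a vector space. Such sets occur in Markov decision processes, where occupation measures can be infinite [12]. Piunovskiy and Zhang [11] studied the minimization of an affine function on a convex space $E$ under $J$ affine constraints. They obtained an optimal mixture of at most $J+1$ extreme points from two hypotheses on $E$. One is compactness. The other, called totality, requires the lower semicontinuous affine functions that are bounded below to separate the points of $E$.

Totality replaces the Hahn–Banach theorem and has to be verified separately. It cannot be omitted, because Roberts [14, 15] constructed compact convex subsets of metric vector spaces with no extreme points; see also [4, 5]. Earlier positive results assume a form of local convexity of the set [2, 7, 16], or concern special ambient spaces [3]; related criteria are discussed in [10]. We ask instead whether a quantitative form of compactness forces totality, and how large a counterexample must be. We know of no earlier criterion of this kind.

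Let $N(r)$ denote the packing numbers defined in Section 2. The answer consists of two integral tests. For a convex set in a cone, with the distance and continuity assumptions of Definitions 2.1 and 2.2, totality follows from
$$\int_0\log\log N(r)\,dr<\infty .$$
For a compact convex set in a vector space with an invariant metric, the weaker condition
$$\int_0\frac{\log\log N(r)}{\log\log\log N(r)}\,dr<\infty$$
already implies that the set is affinely homeomorphic to a compact convex subset of Hilbert space.

Neither test can be weakened as a condition on the growth of $N$. For the second, the counterexamples lie in $L^0[0,1]$. For example, a bound $\log\log N(r)\le r^{-1}(\log(1/r))^{-q}$ near zero guarantees extreme points in all compact sets of the first kind exactly when $q>1$, and of the second kind exactly when $q>0$. We also find the critical exponent in $L^p[0,1]$, $0<p<1$.

The positive results rest on approximate Carathéodory theorems. In cones we adapt Beck's partial colouring argument [1]. In vector spaces we use random sampling, as in Maurey's method [13], together with a telescoping argument that compares very different sample sizes. The counterexamples follow Roberts's scheme of repeatedly splitting a point by independent heavy-tailed random variables. The additional idea is to spread each splitting over many scales, which controls the packing numbers at every small radius.

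Section 2 states the results, and Section 3 prepares the tools. The two theorems are proved in Sections 4 and 5, and Section 6 concludes.

## 2 Problem statement and main results

### 2.1 Basic definitions

As in [11], a *cone* is a commutative monoid $(X,+,\mathbf 0)$ with a multiplication by scalars from $[0,\infty)$ that satisfies both distributive laws, $a(bx)=(ab)x$, $1x=x$ and $0x=\mathbf 0$. Cancellation is not assumed. Convex sets, extreme points and affine functions are defined by the usual formulas, with $0\cdot\infty=0$. For a convex set $E$, put
$$\widehat E=\{tx:\ 0\le t\le1,\ x\in E\}.$$

**Definition 2.1 (Distance).** A distance on a cone $X$ is a function $\rho:X\times X\to[0,\infty)$ such that the triangle inequality holds, $\rho(x,y)=\rho(y,x)=0$ if and only if $x=y$, and
$$\rho(x+z,y+z)\le\rho(x,y)\qquad(x,y,z\in X).\tag{1}$$

Symmetry is not required. By (1), $\rho(\sum x_i,\sum y_i)\le\sum\rho(x_i,y_i)$. For $C\subseteq E\subseteq X$ write
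$$B(C,r)=\{y\in E:\ \rho(x,y)<r\text{ for some }x\in C\}.$$
We give $E$ the topology whose base is formed by the sets $B(\{x\},r)$. It need not be Hausdorff.

**Definition 2.2 (Regular convex set).** A nonempty convex set $E\subseteq X$ is regular if the following two conditions hold.

- For every $t\in(0,1)$ and $\varepsilon>0$ there is $\delta>0$ such that $\rho(tx,ty)<\varepsilon$ whenever $x,y\in E$ and $\rho(x,y)<\delta$.
- The quantity $\omega(\eta)=\sup\{\rho(\mathbf 0,tx)+\rho(x,(1-t)x):x\in E,\ 0\le t\le\eta\}$ tends to zero as $\eta\downarrow0$.

By a *metric vector space* we mean a real topological vector space whose topology is given by a translation invariant metric $\rho$. There we write $\|x\|=\rho(0,x)$, although this functional need not be homogeneous. Every nonempty compact convex subset of such a space is regular, by uniform continuity. Examples of metric vector spaces are $L^0=L^0[0,1]$ with $\|u\|_0=\mathbb E\min\{1,|u|\}$, and $L^p=L^p[0,1]$, $0<p<1$, with $\|u\|_p=\mathbb E|u|^p$.

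**Definition 2.3 (Packing number).** For $S\subseteq X$ and $r>0$, let $N(S,r)$ be the supremum of the cardinalities of the finite subsets of $S$ in which $\rho(x,y)>r$ for every ordered pair of distinct points.

We put $\ell(N)=\log\log\max\{N,e^{e^e}\}$, so that $\ell\ge e$. The integrands below are understood to be infinite where $N=\infty$.

### 2.2 Problem statement and main results

Let $\hat{\mathcal C}(E)$ be the family of lower semicontinuous affine functions $E\to(-\infty,\infty]$ that are bounded below. It is *total* if it separates the points of $E$. Given $W_0,\dots,W_J\in\hat{\mathcal C}(E)$ and real numbers $d_1,\dots,d_J$, consider the problem
$$\text{minimize }W_0(x)\text{ over }x\in E\quad\text{subject to }W_j(x)\le d_j,\quad j=1,\dots,J.\tag{2}$$
It is *consistent* if it has a feasible point.

**Theorem 2.1.**

(a) *Let $E$ be a regular convex set in a cone with a distance. If*
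$$\int_0^1\ell(N(\widehat E,r))\,dr<\infty,$$
*then $\hat{\mathcal C}(E)$ is total.*

(b) *Let $E$ be a nonempty compact convex set in a metric vector space. If*
$$\int_0^1\frac{\ell(N(E,r))}{\log\ell(N(E,r))}\,dr<\infty,$$
*then the continuous real affine functions separate the points of $E$, and $E$ is affinely homeomorphic to a compact convex subset of Hilbert space.*

(c) *Suppose that, for some $p\in(0,1)$, the metric in (b) satisfies $\|tx\|=|t|^p\|x\|$ for all $t$ and $x$. Then the integral condition in (b) can be replaced by $\int_0^1\ell(N(E,r))^p\,dr<\infty$.*

**Corollary 2.1.** *Suppose that $E$ is compact and satisfies the hypotheses of one part of Theorem 2.1. Then every consistent problem (2) has an optimal solution $x^*$ that is a mixture of at most $J+1$ extreme points of $E$. Moreover, for each $\varepsilon>0$, some mixture $x'$ of at most $m$ of these points satisfies $\rho(x',x^*)<\varepsilon$, where $m$ depends only on $E$, $\rho$ and $\varepsilon$.*

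Call a nonempty compact convex set a *Roberts set* if it has no extreme points and every member of $\hat{\mathcal C}(E)$ is constant. For such a set, the conclusions of Theorem 2.1 and Corollary 2.1 fail.

**Theorem 2.2.** *In (a) and (b), let $H:(0,1]\to[1,\infty)$ be nonincreasing, with $H(r)\ge e^{1/r}$.*

(a) *If $\int_0^1\ell(H(r))\,dr=\infty$, then some cone with a symmetric distance contains a regular Roberts set $E$ with $N(\widehat E,r)\le H(r)$ for all sufficiently small $r$.*

(b) *If $\int_0^1\ell(H(r))/\log\ell(H(r))\,dr=\infty$, then $L^0$ contains a Roberts set $E$ with $N(E,r)\le H(r)$ for all sufficiently small $r$.*

(c) *For $0<p<1$, the space $L^p$ contains a Roberts set $E$ with $\ell(N(E,r))=O(r^{-1/p})$ as $r\downarrow0$.*

Replacing a function $H$ by $\max\{H,e^{1/r}\}$ does not affect the convergence of these integrals. The two parts (c) show that the exponent $1/p$ is critical in $L^p$.

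The tests depend on the distance. The following example shows that, if the distance may be chosen, Corollary 2.1 covers every instance of the theorem of [11] in which countably many functions suffice to separate points.

**Example 2.1.** On the non-cancellative cone $X=[0,\infty]^{\mathbb N}$, put
$$\rho(x,y)=\sup_{k\ge1}2^{-k}(e^{-y_k}-e^{-x_k})^+ .$$
This is a distance. Its topology is the coarsest one making all coordinates lower semicontinuous. For $0<t<1$,
$$\rho(tx,ty)\le\rho(x,y)^t,\qquad \rho(\mathbf 0,x)=0,\qquad \rho(x,(1-t)x)\le t/(1-t).$$
Also $N(X,r)\le(1+1/r)^{\log_2(1/r)}$ for $r\le1$. Thus every nonempty convex subset of $X$ satisfies the hypotheses of Theorem 2.1(a).

Now let $E$ be any compact convex space whose points are separated by a sequence in $\hat{\mathcal C}(E)$. Include $W_0,\dots,W_J$ in the sequence, and add constants to make its terms nonnegative. The sequence then defines a continuous affine injection into $X$, which carries (2) to an equivalent problem on a compact convex subset of $X$.

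## 3 Preliminary results

We use two known results.

**Proposition 3.1 (Piunovskiy and Zhang [11, Theorem 2.1]).** *Let $E$ be a nonempty convex set in a cone, endowed with a compact topology for which $\hat{\mathcal C}(E)$ is total. Then every consistent problem (2) has an optimal solution that is a mixture of at most $J+1$ extreme points of $E$.*

**Proposition 3.2 (McDiarmid [9]).** *Let $h$ be a function of finitely many independent, finitely valued random variables. Suppose that changing the $i$th variable changes $h$ by at most $w_i$. For $t\ge0$, each of $\mathbb P(h\ge\mathbb Eh+t)$ and $\mathbb P(h\le\mathbb Eh-t)$ is at most $\exp(-2t^2/\sum w_i^2)$.*

In cases (a), (b) and (c), let $\gamma(u)$ denote $u$, $u/\log u$ and $u^p$, respectively. Put $I(H)=\int_0^1\gamma(\ell(H(r)))\,dr$. On $[e,\infty)$ the function $\gamma$ is nondecreasing and $\gamma(2u)\le2\gamma(u)$. Also $\ell(NN')\le2\max\{\ell(N),\ell(N')\}$. Hence the class of nonincreasing functions $H\ge1$ with $I(H)<\infty$ is closed under products and under rescaling of $r$. It contains the functions of polynomial growth in $1/r$.

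The symbol $\asymp$ denotes equality up to factors bounded away from zero and infinity.

**Lemma 3.1.** *Let $H:(0,1]\to[1,\infty]$ be nonincreasing, and let $(H_j)_{j\ge1}$ be increasing with $\gamma(\ell(H_j))\asymp2^j$. Let $r_j$ be the length of the interval $\{r\in(0,1]:H(r)>H_j\}$. Then $I(H)<\infty$ if and only if $\sum2^jr_j<\infty$. In that case there are $s_j>0$ such that $\sum2^js_j<\infty$ and $H(s_j)\le H_j$ for all large $j$.*

*Proof.* We have $\gamma(\ell(H(r)))\asymp1+\sum_j2^j\mathbf 1\{H(r)>H_j\}$. Integration gives the equivalence. For the last assertion take $s_j=r_j+4^{-j}$. $\square$

The next lemma is a version of Keimel's sandwich theorem [6, Theorem 8.2]. We give the argument in our setting.

**Lemma 3.2.** *Let $E$ be regular, let $g:E\to[0,1]$ be concave and lower semicontinuous, and let $y\in E$. There is $f\in\hat{\mathcal C}(E)$ with $f\ge g$ and $f(y)=g(y)$.*

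*Proof.* Consider the cone $C=\{(t,tz):t\ge0,\ z\in E\}$, and identify $z$ with $(1,z)$. The function $q(t,tz)=tg(z)$ is positively homogeneous and superadditive. Let $P_0$ equal $q$ on the ray through $y$ and $\infty$ elsewhere. It is sublinear. The infimum of a chain of nonnegative sublinear functions is sublinear, so Zorn's lemma gives a minimal sublinear $P$ with $q\le P\le P_0$. Put
$$q^*(u)=\sup\{q(u+w)-P(w):\ w\in C,\ P(w)<\infty\}.$$
This function is positively homogeneous and superadditive, and $q\le q^*\le P$.

Fix $b$ with $q^*(b)<\infty$, and define
$$P'(u)=\inf\{P(w)+tq^*(b):\ u=w+tb,\ w\in C,\ t\ge0\}.$$
Then $P'$ is sublinear and $P'\le P$. Also $P'\ge q$, since $q(w+tb)\le P(w)+q^*(tb)$. Minimality gives $P(b)=P'(b)\le q^*(b)$. Thus $P=q^*$, and this function is additive.

The restriction $f$ of $P$ to $E$ is therefore affine, with $f\ge g$ and $f(y)=g(y)$. It is a supremum of functions of the form
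$$z\mapsto(1+t)\,g\Big(\frac{z+tz'}{1+t}\Big)-\text{const}.$$
These are lower semicontinuous by regularity and (1), and hence so is $f$. $\square$

**Definition 3.1 (Sparsification property).** A convex set $E$ has the sparsification property if for each $\varepsilon>0$ there is $m$ with the following property. Whenever $x$ is a convex combination of finitely many points of $E$, some convex combination $x'$ of at most $m$ of those points satisfies $\rho(x',x)<\varepsilon$.

**Lemma 3.3.** *Let $E$ be regular and have the sparsification property. For every convex $C\subseteq E$ and $\varepsilon>0$, there is a convex set $U$, open in $E$, with $C\subseteq U\subseteq B(C,\varepsilon)$.*

*Proof.* We first find $\delta=\delta(\varepsilon)>0$ such that
$$\operatorname{conv}B(C,\delta)\subseteq B(C,\varepsilon)\quad\text{for every convex }C\subseteq E.\tag{3}$$
Take $m$ from Definition 3.1 for $\varepsilon/4$. Choose $n>m$ with $\omega(m/n)<\varepsilon/4$. Then choose $\delta$ so that $\rho(x,y)<\delta$ implies $\rho(x/n,y/n)<\varepsilon/(4n)$ on $E$.

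Let $y\in\operatorname{conv}B(C,\delta)$. There is a convex combination $y'=\sum_{i\le m}w_iy_i$ with $\rho(y',y)<\varepsilon/4$, where $\rho(x_i,y_i)<\delta$ for some $x_i\in C$. Put
$$k_i=\lfloor nw_i\rfloor,\qquad\tau=\sum k_i/n\in(1-m/n,1],\qquad x=\sum\frac{k_i}{n\tau}x_i\in C,\qquad y''=\sum\frac{k_i}{n}y_i.$$
Then $\rho(x,\tau x)<\varepsilon/4$, and $\rho(\tau x,y'')\le\sum k_i\rho(x_i/n,y_i/n)<\varepsilon/4$. Since $y'=y''+(1-\tau)z$ for some $z\in E$, we also have $\rho(y'',y')<\varepsilon/4$. Hence $\rho(x,y)<\varepsilon$, proving (3).

Set $C_0=C$ and $C_{k+1}=\operatorname{conv}B(C_k,\delta(2^{-k-1}\varepsilon))$. The increasing union $U$ of these sets is convex. It is open because $C_{k+1}$ is a neighbourhood of $C_k$. By (3), $U\subseteq B(C,\varepsilon)$. $\square$

**Lemma 3.4.** *Let $E$ be regular. Give $X\times\mathbb R$ the distance $\rho(x,y)+|s-s'|$, and suppose that $E\times[0,1]$ has the sparsification property. If $x,y\in E$ and $\rho(x,y)>0$, then $f(x)>f(y)$ for some $f\in\hat{\mathcal C}(E)$. In particular, $\hat{\mathcal C}(E)$ is total.*

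*Proof.* Choose $\eta\in(0,1/2)$ with $2\omega(2\eta)+\eta<\rho(x,y)$. The set $E\times[0,1]$ is regular, and its subset
$$C=\{(\lambda x+(1-\lambda)z,\lambda):\ z\in E,\ 0\le\lambda\le1\}$$
is convex. Lemma 3.3 gives an open convex $U$ with $C\subseteq U\subseteq B(C,\eta)$. The function $g(z)=\sup\{s:(z,s)\in U\}$ maps $E$ to $[0,1]$. It is concave and lower semicontinuous, and $g(x)=1$.

Suppose that $g(y)>1-\eta$. Then $\rho(\lambda x+(1-\lambda)z,y)<\eta$ for some $z\in E$ and $\lambda>1-2\eta$. Consequently,
$$\rho(x,y)\le\rho(x,\lambda x)+\rho(\mathbf 0,(1-\lambda)z)+\eta\le2\omega(2\eta)+\eta,$$
a contradiction. Thus $g(y)<g(x)$, and Lemma 3.2 applies. $\square$

The last lemma provides the building block for Theorem 2.2. Fix an integer $L\ge2$ and $\beta\in(0,1]$, and put $M=4^L$ and $v=\beta/L$. Let $Z_1,\dots,Z_M$ be independent copies of a random variable $Z$ with
$$\mathbb P(Z=2^h)=2^{-h}/L\qquad(h=1,\dots,L),$$
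and $Z=0$ otherwise. Let $\bar Z$ be their average, and put $Y_i=Z_i+1-\bar Z$. The average of the $Y_i$ is identically $1$. For $c\in\mathbb R^M$ with $|c|_1=\sum|c_i|\le1$, define
$$F(c)=\sum_ic_i\,\mathbb E[Z;\ \beta|c_i|Z\le1],\qquad R(c)=\beta\Big(\sum_ic_iY_i-F(c)\Big).$$
Finally, put $\psi(u)=e^{-u^2/2}$.

**Lemma 3.5.** *For $|c|_1,|c'|_1\le1$ the following hold, with $C_p$ depending only on $p\in(0,1)$.*

(i) *$|F(c)|\le|c|_1$ and $\mathbb E|R(c)|\le3$.*

(ii) *$\|Y_i\|_0\le2/L$ and $\|R(c)\|_0\le9v\log_2(1/v)$.*

(iii) *$\|Y_i\|_p\le C_pL^{-p}$ and $\|R(c)\|_p\le C_p(v\log_2(1/v))^p$.*

(iv) *For real numbers $w$, $\sigma\in[-1,1]$ and $\lambda\ge0$,*
$$\big|\mathbb E\psi\big(w+\sigma R(c)+\lambda\sigma R(c')\big)-\psi(w)\big|\le6(1+\lambda)^2v.$$

*Proof.* We have $\mathbb EZ=1$ and $\mathbb P(Z\ne0)\le1/L$. Summing geometric series gives, for $s>0$,
$$\mathbb P(Z>s)\le\frac2{Ls},\qquad\mathbb E[Z^2;Z\le s]\le\frac{2s}L,\qquad\mathbb E[Z^p;Z>s]\le\frac{s^{p-1}}{L(1-2^{p-1})}.\tag{4}$$
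In particular, $\mathbb E|1-\bar Z|\le(2^{L+1}/(LM))^{1/2}\le1/L$. Part (i) and the bounds for $Y_i$ follow.

Put $x_i=\beta c_i$, and write $R(c)=R'+R''+R'''$, where
$$R'=\sum_ix_iZ_i\mathbf 1\{|x_i|Z_i\le1\}-\beta F(c),\qquad R''=\sum_ix_iZ_i\mathbf 1\{|x_i|Z_i>1\},\qquad R'''=(1-\bar Z)\sum_ix_i.$$
Since $\sum|x_i|\le\beta$, (4) gives
$$\mathbb ER'=0,\quad\mathbb E(R')^2\le2v,\quad\mathbb P(R''\ne0)\le2v,\quad\mathbb E|R''|^p\le\frac v{1-2^{p-1}},\quad\mathbb E|R'''|\le v.\tag{5}$$

Split $R'$ into two centred sums, corresponding to $|x_i|Z_i\le v$ and to $v<|x_i|Z_i\le1$. By (4), the first has variance at most $2v^2$. In the second, at most $1+\log_2(1/v)$ values of $Z_i$ occur, and each contributes $|x_i|/L$ to the absolute first moment before centring. As $v\le1/2$,
$$\mathbb E|R'|\le\sqrt2\,v+2v(1+\log_2(1/v))\le6v\log_2(1/v).$$
Together with (5) and Jensen's inequality, this proves (ii) and (iii).

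For (iv), note that $0\le\psi\le1$ and $|\psi'|,|\psi''|\le1$. Deleting the two terms $R''$ changes the expectation by at most $4v$. Deleting the two terms $R'''$ changes it by at most $(1+\lambda)v$. The remaining perturbation of $w$ has mean zero and second moment at most $2(1+\lambda)^2v$. By Taylor's formula, its effect is at most $(1+\lambda)^2v$. $\square$

## 4 Proof of Theorem 2.1

*Step 1. Under the hypotheses of (a), $E$ has the sparsification property.*

Put $n_j=2^{2^j}$. By Lemma 3.1, there are $s_j>0$ with $\sum2^js_j<\infty$ and $N(\widehat E,s_j)\le\exp\sqrt{n_j}$ for large $j$.

Consider $u=\sum_{i=1}^nw_ix_i$, where $x_i\in E$, $w_i>0$, $\sum w_i\le1$, and $n_j\le n<n_{j+1}$ with $j$ large. For $A\subseteq\{1,\dots,n\}$ write $u_A=\sum_{i\in A}w_ix_i\in\widehat E$. We show how to remove a fixed proportion of the terms of $u$.

If $A$ and $B$ are independent uniformly random subsets, Proposition 3.2 gives $\mathbb P(|A\setminus B|<n/8)\le e^{-n/32}$. By a union bound, there are $T=\lfloor e^{n/64}\rfloor$ subsets such that $|A\setminus B|\ge n/8$ for every ordered pair of distinct members. At least $T/n$ of them have their weights $\sum_{i\in A}w_i$ in one interval of length $1/n$. For large $j$,
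$$T/n>e^{\sqrt n}\ge N(\widehat E,s_j).$$
Hence two distinct sets $A,B$ in this subfamily satisfy $\rho(u_B,u_A)\le s_j$.

Replace $u=u_A+u_{A^c}$ by $u'=u_B+u_{A^c}$. By (1), $\rho(u',u)\le s_j$. The indices in $A\setminus B$ disappear, so $u'$ uses at most $7n/8$ of the points $x_i$. The total weight changes by at most $1/n$.

Now fix a large $j_0$ and put $\eta=8/n_{j_0}$. Given a convex combination $x$, start from $(1-\eta)x$ and repeat the replacement until fewer than $n_{j_0}$ points remain. The changes of total weight sum to at most $n_{j_0}^{-1}\sum_{k\ge0}(7/8)^k=\eta$. The total weight therefore stays in $[1-2\eta,1]$, and every replacement is legitimate. Since $(8/7)^6>2$, at most $6\cdot2^j$ replacements have $n_j\le n<n_{j+1}$.

The procedure ends at $\tau x'$, where $\tau\in[1-2\eta,1]$ and $x'$ is a convex combination of fewer than $n_{j_0}$ of the original points. Thus
$$\rho(x',x)\le\omega(2\eta)+6\sum_{j\ge j_0}2^js_j+\omega(\eta).$$
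The right side is independent of $x$ and tends to zero as $j_0\to\infty$.

In Steps 2–4, $E$ is a nonempty compact convex set in a metric vector space. Put $D=E-E$ and $V_r=\{x:\|x\|\le r\}$. These sets are symmetric, $V_r+V_s\subseteq V_{r+s}$, and $sD+tD=(s+t)D$ for $s,t\ge0$. By compactness,
$$\kappa(t)=\sup_{u\in tD}\|u\|\longrightarrow0\qquad(t\downarrow0).$$

*Step 2. Let $Y=\sum w_i\xi_i$ be a finite convex combination of independent, finitely valued random points of $E$, with all $w_i\le1/m$. For $r,t>0$ there is $c\in E$ such that*
$$\mathbb P(Y\notin c+V_r+tD)\le N(E,r)e^{-mt^2}.\tag{6}$$

A maximal packing gives a cover of $E$ by at most $N(E,r)$ sets $c+V_r$. Choose $c$ so that the set $A$ of outcomes $(\xi_i)$ with $Y\in c+V_r$ has probability at least $1/N(E,r)$. Put
$$h(\xi)=\min_{\xi'\in A}\sum_iw_i\mathbf 1\{\xi_i\ne\xi_i'\},\qquad a=\mathbb Eh.$$
Since $\sum w_i^2\le1/m$ and $h=0$ on $A$, Proposition 3.2 gives
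$$\mathbb P(A)\,\mathbb P(h>t)\le\exp\big(-2ma^2-2m((t-a)^+)^2\big)\le e^{-mt^2}.$$
If $h\le t$, then $Y\in c+V_r+tD$. This proves (6).

Fix a finite convex combination $x=\sum\alpha_ix_i$ in $E$. Let $S_m$ denote the average of $m$ independent samples from the distribution that gives weight $\alpha_i$ to $x_i$.

*Step 3. Let $m,n,L$ be positive integers, let $r,t>0$, and take $S_m$ and $S_{mn^L}$ independent. With probability at least $1-(n+1)N(E,r)e^{-mt^2}$,*
$$\frac nL\,(S_{mn^L}-S_m)\in V_{2nr}+2ntD.\tag{7}$$

Take independent $S^0,\dots,S^L$, with $S^l$ distributed as $S_{mn^l}$, and put
$$Y=\frac1L\sum_{l=0}^{L-1}S^l,\qquad Y'=\frac1L\sum_{l=1}^{L}S^l.$$
Step 2 applies to $Y$. Let $c$ be the resulting point and $\theta$ the right side of (6). Then
$$nY\in nc+V_{nr}+ntD$$
outside an event of probability at most $\theta$. The variable $nY'$ has the law of a sum of $n$ independent copies of $Y$. It therefore belongs to the same set outside an event of probability at most $n\theta$. Since $Y'-Y=(S^L-S^0)/L$, subtraction gives (7).

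*Step 4. Under the hypotheses of (b) or (c), $E$ has the sparsification property.*

At stage $j\ge1$, use the parameters
$$n=L=2^j,\quad t=4^{-j}\quad\text{in case (b)};\qquad n=2,\quad L=\lceil2^{j/p}\rceil,\quad t=2^{-j}/L\quad\text{in case (c)}.$$
Define $m_1=2$ and $m_{j+1}=m_jn^L$. Then $\log m_j\asymp j2^j$ in case (b), and $\log m_j\asymp2^{j/p}$ in case (c). In both cases Lemma 3.1 applies with $H_j=\exp\sqrt{m_j}$. It gives $s_j>0$ with $\sum2^js_j<\infty$ and $N(E,s_j)\le H_j$ for large $j$.

Take the variables $S_{m_j}$ independent, and apply (7) with $m=m_j$ and $r=s_j$. In case (c), multiply by $L/2$ and use $(L/2)^p\le2^j$. In both cases, for large $j$,
$$S_{m_{j+1}}-S_{m_j}\in V_{2^{j+2}s_j}+2^{1-j}D\tag{8}$$
outside an event of probability at most $\theta_j=(n+1)\exp(\sqrt{m_j}-m_jt^2)$. The numbers $n$ and $1/t$ grow at most exponentially in $j$, while $m_j$ grows at least doubly exponentially. Hence $\sum\theta_j<\infty$.

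Given $\varepsilon>0$, choose a large $j_0$ such that
$$\sum_{j\ge j_0}\theta_j<\frac12,\qquad\sum_{j\ge j_0}2^{j+2}s_j+\kappa(2^{2-j_0})<\frac\varepsilon2.$$
This choice does not depend on the convex combination $x$. By the law of large numbers for the finitely many sampling frequencies, there is $j_1>j_0$ with $\mathbb P(\|S_{m_{j_1}}-x\|<\varepsilon/2)>1/2$. Some outcome belongs to this event and satisfies (8) for all $j_0\le j<j_1$. Summing (8) gives $\|S_{m_{j_0}}-x\|<\varepsilon$ for that outcome. Thus $m=m_{j_0}$ works in Definition 3.1.

*Step 5. Completion of the proof.*

In case (a), put $E'=E\times[0,1]$. This set is regular. Dividing $[0,1]$ into intervals of length at most $r$ gives
$$N(\widehat{E'},2r)\le(1+1/r)N(\widehat E,r).$$
So $E'$ also satisfies the hypotheses of (a). Step 1 and Lemma 3.4 show that $\hat{\mathcal C}(E)$ is total.

For (b) and (c), use the metric given by $\|x\|+|s|^p$ on $X\times\mathbb R$, with $p=1$ in case (b). The set $D$ is covered by $N(E,r)^2$ balls of radius $2r$. Hence
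$$N(D\times[0,1],5r)\le(1+r^{-1/p})N(E,r)^2.$$
By Step 4, $D\times[0,1]$ has the sparsification property. It retains this property for the distance in Lemma 3.4, since $|s|\le|s|^p$ when $|s|\le1$.

Let $x\ne y$ belong to $E$. Lemma 3.4 gives $f\in\hat{\mathcal C}(D)$ with $f(x-y)>f(0)$. In particular, $f(0)<\infty$. The identity $f(u)+f(-u)=2f(0)$ shows that $f$ is finite and upper semicontinuous. Thus $z\mapsto f(z-y)$ is a continuous affine function on $E$ that separates $x$ from $y$.

The complement of the diagonal in $E\times E$ is Lindelöf, so a sequence $(f_k)$ of such functions separates all points. Rescale them so that $|f_k|\le2^{-k}$. Then $z\mapsto(f_k(z))_k$ is a continuous affine injection into Hilbert space. By compactness it is a homeomorphism onto its image. $\square$

*Proof of Corollary 2.1.* Theorem 2.1 and Proposition 3.1 give $x^*$. The sparsification property, established in Steps 1 and 4, gives $x'$. $\square$

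## 5 Proof of Theorem 2.2

One construction serves all three parts. We work in $L^0$ in cases (a) and (b), and in $L^p$ in case (c), and write $\|\cdot\|$ for the corresponding functional. Put $L_j=j2^j$ in case (b) and $L_j=2^j$ otherwise.

Let $\mathcal J$ be a set of positive integers, and let $\beta_j\in(0,1]$, $j\in\mathcal J$, satisfy
$$\sum_{j\in\mathcal J}\beta_j=\infty.\tag{9}$$
These parameters are chosen in Steps 3 and 6. On $[0,1]$, take independent blocks as in Lemma 3.5, with parameters $(L_j,\beta_j)$, $j\in\mathcal J$. Denote the associated objects by $Y_i^j$, $F_j$, $R_j$ and $v_j$. Sums involving these objects run over indices in $\mathcal J$.

*Step 1. Construction of a compact convex set $K$.*

We build a finitely branching tree whose nodes carry bounded random variables, and denote a node and its variable by the same letter. The root is the constant $1$. Nodes are treated one at a time, generation by generation.

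When a node $a$ is treated, take a nonempty finite initial segment $\mathcal J(a)$ of the unused part of $\mathcal J$ such that
$$b(a):=\sum_{j\in\mathcal J(a)}\beta_j\ge\sup|a|.$$
This is possible by (9). For $j\in\mathcal J(a)$ put $\sigma_j=a/b(a)$. The children of $a$ are
$$\sum_{j\in\mathcal J(a)}\sigma_j\beta_jY^j_{i_j},\tag{10}$$
one for each choice of the indices $(i_j)$. Their average is $a$. Observe that $|\sigma_j|\le1$, and that $\sigma_j$ depends only on blocks with indices smaller than $j$.

Let $A_a$ be the absolutely convex hull of $a$ and its descendants, and let $K_a$ be its closure. For the root, write $A$ and $K$. We claim that each $u\in A_a$ has a representation
$$u=ta+\sum_{j\ge\min\mathcal J(a)}\sigma_jR_j(c^j),\qquad|t|\le1,\quad|c^j|_1\le1,\tag{11}$$
in which only finitely many $c^j$ are nonzero.

To see this, consider a linear combination of the children of a node $a'$ whose absolute coefficients sum to $\tau\le1$. By (10), for some vectors $c^j$ with $|c^j|_1\le\tau$, it equals
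$$\sum_{j\in\mathcal J(a')}\sigma_j\beta_j\sum_ic_i^jY_i^j=t'a'+\sum_{j\in\mathcal J(a')}\sigma_jR_j(c^j),\qquad t'=\frac{1}{b(a')}\sum_{j\in\mathcal J(a')}\beta_jF_j(c^j).$$
Lemma 3.5(i) gives $|t'|\le\tau$. We can therefore eliminate the generations in $u$ successively, starting with the deepest, without increasing the sum of the absolute coefficients of the nodes. Each block is used at most once. This proves (11).

For each $u\in A$ fix a representation (11), and let $u_k$ be obtained by omitting the terms with $j>k$, where $k\ge1$. All the variables $u_k$ lie in one linear space of dimension at most $D_k=2\cdot4^{L_k}$, and $\mathbb E|u_k|\le1+3k\le4k$. The usual volume estimate in a finite dimensional normed space gives, for $s>0$,
$$\{u_k:u\in A\}\text{ is covered by at most }(1+16k/s)^{D_k}\text{ sets of }L^1\text{-diameter at most }s.\tag{12}$$

Put $\varepsilon_j=\max\{\|Y_1^j\|,\sup_c\|R_j(c)\|\}$. Since $v_j\le1/L_j\le2^{-j}$, Lemma 3.5 gives $\sum\varepsilon_j<\infty$. Also $\|u-u_k\|\le\sum_{j>k}\varepsilon_j$. Together with (12), this shows that $A$ is totally bounded. By completeness, $K$ and all the sets $K_a$ are compact.

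*Step 2. $K$ is a Roberts set.*

Let $\mathcal G_n$ be the $n$th generation, the root being generation zero. Then
$$K=\operatorname{conv}\bigcup_{a\in\mathcal G_n}K_a.\tag{13}$$
Indeed, the right side is the convex hull of finitely many compact convex symmetric sets, so it is compact, convex and symmetric. It contains every node, because each node is the average of its children.

For $a\in\mathcal G_n$, $n\ge1$, the indices assigned to its parent are at least $n$. By (10) and (11),
$$\sup_{u\in K_a}\|u\|\le\sum_{j\ge n}\varepsilon_j\longrightarrow0\qquad(n\to\infty).\tag{14}$$
By (13), an extreme point of $K$ belongs, for every $n$, to some $K_a$ with $a\in\mathcal G_n$. By (14) it must be $0$. But $0$ is the midpoint of $1,-1\in K$. Hence there are no extreme points.

Let $f\in\hat{\mathcal C}(K)$, and let $\alpha<f(0)$ be real. By lower semicontinuity and (14), for large $n$ we have $f>\alpha$ on every $K_a$, $a\in\mathcal G_n$. By (13), $f>\alpha$ on $K$. Thus $f\ge f(0)$. Since $f(u)+f(-u)=2f(0)$, the function $f$ is constant.

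*Step 3. Choice of parameters in cases (a) and (b).*

Apply Lemma 3.1 to $H$, with $H_j=\exp(D_j^2)$. This is allowed because $\gamma(\ell(H_j))\asymp2^j$ in both cases. The resulting numbers $r_j$ are positive and decrease to zero, and $\sum2^jr_j=\infty$. Put $\delta_j=r_j-r_{j+1}$. Changing the order of summation gives $\sum2^jr_j\le2\sum2^j\delta_j$, so the latter series diverges. Define
$$\beta_j=\min\{1,\ 2^j\delta_j/108\},\qquad\mathcal J=\{j\ge1:\beta_j\ge2^{-j}\}.$$
The series $\sum_{j\ge1}\beta_j$ diverges, and the terms outside $\mathcal J$ have a finite sum. Thus (9) holds.

For small $r$, choose $k$ with $r_{k+1}\le r<r_k$. Then
$$\sum_{j>k}\delta_j\le r.\tag{15}$$
The number $G=\log H(r)$ satisfies $G\ge\max\{D_k^2,1/r\}$, and $k\le D_k$. Hence
$$(D_k+1)\log(1+64k/r)\le2\sqrt G\,\log(1+64G^2).$$
Since $G\to\infty$ as $r\downarrow0$, for all sufficiently small $r$ we obtain
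$$(1+64k/r)^{D_k+1}\le H(r).\tag{16}$$

*Step 4. Proof of (b).*

For $j\in\mathcal J$ we have $v_j=\beta_j/(j2^j)\ge8^{-j}$. Lemma 3.5(ii) gives
$$\|R_j(c)\|_0\le27jv_j=27\beta_j2^{-j}\le\delta_j/4.$$
By (15), $\|u-u_k\|_0\le r/4$ for $u\in A$. Therefore $\mathbb E|u_k-u_k'|\le r/4$ implies $\|u-u'\|_0\le r$. By (12) and (16), $N(A,r)\le H(r)$ for small $r$. Passing to the closure does not change packing numbers, since they are defined by strict inequalities. Thus $E=K$ proves (b).

*Step 5. Proof of (a).*

Consider the cone $X=\{(t,u):t\ge0,\ u\in tK\}$ and its convex subset $E=\{1\}\times K$. Put $\Psi(t,u)=e^{-t}\,\mathbb E\psi(u)$. For $x=(t,u)$ and $x'=(t',u')$ define
$$\rho(x,x')=|t-t'|+\sup_{z\in X}|\Psi(x+z)-\Psi(x'+z)|.$$
This function is symmetric and satisfies the triangle inequality and (1). If $\rho(x,x')=0$, then $t=t'$. Taking $z=(t,-u')$ then gives $\mathbb E\psi(u-u')=1$, so $u=u'$. Thus $\rho$ is a distance.

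We have $\rho(x,x')\le2|t-t'|+\|u-u'\|_0$. Since $\widehat E$ is compact in $\mathbb R\times L^0$, the metric $\rho$ induces the same topology on it. Consequently $E$ is affinely homeomorphic to $K$, and so is a Roberts set. It is regular, because $(t,x)\mapsto tx$ is uniformly continuous on $[0,1]\times E$.

To estimate the packing numbers, it suffices by density to consider $x=(t,u)$ with $0\le t\le1$ and $u\in tA\subseteq A$. Likewise, in the supremum we may take $z=(\lambda,\lambda w)$ with $w\in A$.

In $u+\lambda w$, delete the terms of the representations (11) with $j>k$, one index at a time and starting with the largest. This is Lindeberg's replacement method [8]. When index $j$ is deleted, condition on the earlier blocks. Then $\sigma_j$ and all terms with smaller indices are constants, so Lemma 3.5(iv) applies. Summing the errors gives
$$|\mathbb E\psi(u+\lambda w)-\mathbb E\psi(u_k+\lambda w_k)|\le6(1+\lambda)^2\sum_{j>k}v_j.$$
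Here $v_j=\beta_j2^{-j}\le\delta_j/108$, and $e^{-\lambda}(1+\lambda)^2\le2$. By (15),
$$|\Psi(x+z)-e^{-t-\lambda}\,\mathbb E\psi(u_k+\lambda w_k)|\le r/4.$$
For two such points $x$ and $x'$, it follows that
$$\rho(x,x')\le2|t-t'|+\mathbb E|u_k-u_k'|+r/2.$$
Divide $[0,1]$ into intervals of length at most $r/8$, and apply (12) with $s=r/4$. By (16), for small $r$,
$$N(\widehat E,r)\le(1+8/r)(1+64k/r)^{D_k}\le H(r).$$

*Step 6. Proof of (c).*

Let $\mathcal J$ consist of all positive integers, and take $\beta_j=1/j$. Then (9) holds, and $v_j\log_2(1/v_j)\le2^{1-j}$. By Lemma 3.5(iii), there is a constant $C$, depending only on $p$, such that $\|u-u_k\|_p\le C2^{-kp}$ for all $u\in A$.

Let $k\ge1$ be the least integer with $C2^{-kp}\le r/4$. Then $2^k=O(r^{-1/p})$. Apply (12) with $s=(r/2)^{1/p}$, and use $\|u\|_p\le(\mathbb E|u|)^p$. We obtain
$$N(K,r)\le\big(1+16k(2/r)^{1/p}\big)^{2\cdot4^{2^k}}.$$
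Hence $\ell(N(K,r))=O(r^{-1/p})$, and $E=K$ proves (c). $\square$

## 6 Conclusion

For regular convex sets in cones with a distance, and for compact convex sets in metric vector spaces, the totality hypothesis of [11] follows from an integral test on packing numbers. On compact sets passing the relevant test, every consistent problem (2) has an optimal mixture of at most $J+1$ extreme points. Each of the two tests is exact as a growth condition, and beyond it a compact convex set may have no extreme points at all. In $L^p$, $0<p<1$, we have identified the critical exponent $1/p$, but we have not determined whether the integral condition in Theorem 2.1(c) is itself exact.
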